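\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ent}{\mathbb{H}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\B}{\mathrm{B}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\xx}{\mathbf{x}}
\newcommand{\mm}{\mathbf{m}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\btheta}{\boldsymbol{\theta}}

\title{Path entropy of open compartmental systems in equilibrium\\ from a single-jump balance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The path entropy of a compartmental system measures how hard it is to predict the route and the timing of one particle's passage. Metzler and Sierra expressed it through rates and equilibrium stocks for linear autonomous systems with finitely many compartments, an invertible compartmental matrix, and nonzero input. Here, we give a shorter proof of their formula under the same assumptions. It rests on one identity, obtained by conditioning on the particle's first jump. Applied to a truncation of the log-density, the identity shows that the particle leaves the system and that the entropy is finite. Applied to the log-density itself, it gives the formula. No transition counts, occupation times, fundamental matrix, or infinite series are needed.
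\end{abstract}

\section{Introduction}

Models of mass-balanced flow, such as those of the carbon cycle, can agree on all available measurements and still differ in their internal structure. Choosing among them by the maximum entropy principle requires an entropy that can be computed from the model parameters. \citet{MS2023} supplied one for open compartmental systems in equilibrium: the entropy of the path of a single particle. Their main result (Theorem~2; all our references are to the 2023 preprint) writes it as the entropy of the entry compartment plus a sum of local entropy rates weighted by the equilibrium stocks per unit input.

Their proof treats the path as a whole. Following \citet{Albert1962}, they write its density in terms of transition counts and occupation times. The mean counts come from the fundamental matrix of the jump chain, and the mean occupation times from \citet{MS2018}.

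In discrete time, a different approach is well established. \citet{EC1993} computed trajectory entropies of irreducible Markov chains from a first-step recursion. \citet[Lemma~3]{KGT2013}, whose argument is the closest to ours, extended this to chains in which the destination can be reached from every state. They iterate the recursion indefinitely, use almost sure absorption, and sum a Neumann series. Some additional argument is needed because a first-step recursion can also have infinite solutions. In continuous time the contributions to the entropy can moreover have either sign, so even the existence of the expectation has to be checked.

We keep the first-step idea of these authors and observe that it supplies this additional argument by itself. Deleting the first visit from a path changes the log-density by an integrable amount, and truncating the log-density cannot increase this change. Invertibility of the compartmental matrix then bounds the truncated means, whatever the truncation level. After that, the formula is one multiplication by the steady-state vector. The truncation is borrowed from the familiar proof in ergodic theory that an integrable coboundary has mean zero.

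Section~\ref{sec:background} fixes the definitions, and Sect.~\ref{sec:entropy} contains the proof. We then work through a system with feedback and compare the argument with the earlier ones.

\section{Mathematical background: compartmental systems and particle paths}
\label{sec:background}

We use the setting and most of the notation of \citet{MS2023}. Logarithms are natural, $0\log 0:=0$, and $\|\cdot\|$ is the $l_1$-norm or the matrix norm it induces.

\subsection{Open systems in equilibrium}

Let $S:=\{1,\ldots,d\}$ be the set of compartments of the system
\[
  \frac{\mathrm{d}}{\mathrm{d}t}\,\xx(t)=\B\,\xx(t)+\uu .
\]
The input vector $\uu$ is nonnegative and nonzero. The matrix $\B$ is compartmental: the rates $B_{ij}$ from $j$ to $i\neq j$ and the exit rates $z_j:=-\sum_{i\in S}B_{ij}$ are nonnegative. The system is open, which means that $\B$ is invertible, and its equilibrium $\xx^\ast$ is defined by
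\begin{equation}\label{eq:steady}
  \uu=-\B\,\xx^\ast .
\end{equation}
We represent the environment by an extra state $d+1$ and put $Q_{ij}:=B_{ij}$ and $Q_{d+1,j}:=z_j$ for $i,j\in S$. The total rate out of $j\in S$ is
\[
  \lambda_j:=-B_{jj}=\sum_{i=1,\,i\neq j}^{d+1}Q_{ij}.
\]
It is positive, since otherwise column $j$ of $\B$ would vanish.

\subsection{The path of a particle and its entropy}

A particle moves as a continuous-time Markov chain $X$, which is constructed visit by visit \citep[Sect.~2.6]{Norris1997}. The first compartment $Y_1$ has distribution $\bbeta:=\uu/\|\uu\|$. Given the past and $Y_k=j\in S$, the particle stays for an exponential time $T_k$ with rate $\lambda_j$ and, independently, moves to $Y_{k+1}=i\neq j$ with probability $Q_{ij}/\lambda_j$. Thus $(T_k,Y_{k+1})$ has conditional density
\begin{equation}\label{eq:step}
  Q_{ij}\,e^{-\lambda_j t},\qquad t\geq0,\quad i\neq j.
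\end{equation}
The construction stops when $d+1$ is reached. Its record is the path
\[
  \PP:=((Y_1,T_1),(Y_2,T_2),\ldots),
\]
which either ends with the symbol $d+1$ or is infinite. Only paths whose jumps all have positive rates occur, and we disregard the others.

We write $\Prob_j$ and $\E_j$ for a particle started in $j\in S$, so that $\Prob=\sum_j\beta_j\,\Prob_j$. Let $\PP'$ be $\PP$ with its first pair deleted. By construction, given $Y_2=i\in S$, it has the law that $\PP$ has under $\Prob_i$. If $Y_2=d+1$, it is the empty path, consisting of the symbol $d+1$ alone.

Densities of finite paths are taken with respect to counting measure for the length and the compartments, and Lebesgue measure for the times. Multiplying the conditional densities~\eqref{eq:step}, we find that the density of $\PP$ at $p=((y_1,t_1),\ldots,(y_n,t_n),y_{n+1}=d+1)$ is
\begin{equation}\label{eq:density}
  f(p)=\beta_{y_1}\,e^{-L(p)},\qquad
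  L(p):=\sum_{k=1}^n\bigl(\lambda_{y_k}\,t_k-\log Q_{y_{k+1}y_k}\bigr).
\end{equation}
We set $L:=0$ on the empty path and $L:=+\infty$ on infinite paths. The chain is identified with its path, and its entropy is defined by
\[
  \Ent(X)=\Ent(\PP):=-\E\left[\log f(\PP)\right].
\]
That this expression makes sense is part of the theorem below.

\section{Path entropy from the first jump}
\label{sec:entropy}

\subsection{The entropy formula}

Define $\Ent(\bbeta):=-\sum_{j\in S}\beta_j\log\beta_j$, and let $\btheta\in\R^d$ have the components
\[
  \theta_j:=\sum_{i=1,\,i\neq j}^{d}B_{ij}\,(1-\log B_{ij})+z_j\,(1-\log z_j).
\]

\begin{theorem}[Metzler and Sierra]\label{thm:main}
Let $\B\in\R^{d\times d}$ be compartmental and invertible, and let $\uu$ be nonnegative and nonzero. Then $\PP$ is almost surely finite, $\log f(\PP)$ is integrable, and
\begin{equation}\label{eq:main}
  \Ent(X)=\Ent(\PP)=\Ent(\bbeta)+\sum_{j=1}^d\frac{x_j^\ast}{\|\uu\|}\,\theta_j .
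\end{equation}
\end{theorem}

\begin{proof}
By Eq.~\eqref{eq:density}, $L(\PP)=I+L(\PP')$ with $I:=\lambda_{Y_1}T_1-\log Q_{Y_2Y_1}$. Under $\Prob_j$, the first term of $I$ is exponential with mean $1$ and the second takes finitely many values. Hence $I$ is integrable, and
\begin{equation}\label{eq:local}
  \lambda_j\,\E_j[I]=\lambda_j-\sum_{i=1,\,i\neq j}^{d+1}Q_{ij}\log Q_{ij}=\theta_j .
\end{equation}
Let $F$ be a function of paths that vanishes on the empty path and is integrable under every $\Prob_j$, with means $m_j:=\E_j[F(\PP)]$. Conditioning on $Y_2$ gives the balance
\begin{equation}\label{eq:balance}
  \lambda_j\,\E_j\left[F(\PP)-F(\PP')\right]
  =\lambda_j\,m_j-\sum_{i=1,\,i\neq j}^{d}B_{ij}\,m_i
  =-(\B^T\mm)_j .
\end{equation}
We use it twice.

First, take $F=\min(|L|,c)$ with $c>0$. Then $|F(\PP)-F(\PP')|\leq|I|$, by the triangle inequality on finite paths and because both terms equal $c$ on infinite ones. Since $\B$ is invertible, Eq.~\eqref{eq:balance} yields
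\[
  \|\mm\|\leq\|(\B^T)^{-1}\|\,\sum_{j=1}^d\lambda_j\,\E_j|I| .
\]
The right-hand side does not depend on $c$. Letting $c\to\infty$, we get $\E_j|L(\PP)|<\infty$ for all $j\in S$ by monotone convergence. In particular, $\PP$ is almost surely finite.

Now we may take $F=L$. Equations~\eqref{eq:local} and~\eqref{eq:balance} give $-\B^T\mm=\btheta$, so by Eq.~\eqref{eq:steady},
\begin{equation}\label{eq:budget}
  \uu^T\mm=-(\xx^\ast)^T\,\B^T\mm=(\xx^\ast)^T\btheta .
\end{equation}
Therefore $-\log f(\PP)=-\log\beta_{Y_1}+L(\PP)$ is integrable, and its mean $\Ent(\bbeta)+\uu^T\mm/\|\uu\|$ is the right-hand side of Eq.~\eqref{eq:main}.
\end{proof}

Equation~\eqref{eq:budget} can be read as a budget. A particle in compartment $j$ has uncertainty $m_j$ ahead of it, and this uncertainty is resolved at mean rate $\theta_j$. In equilibrium, the uncertainty imported with the input, $\uu^T\mm$, equals the uncertainty resolved in the stocks, $(\xx^\ast)^T\btheta$.

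\subsection{Occupation times and numbers of visits}

The proof of Theorem~\ref{thm:main} is complete at this point. The same argument also recovers the known mean values from which the original proof starts.

\begin{proposition}\label{prop:additive}
Under the assumptions of Theorem~\ref{thm:main}, let $a$ be a real measurable function such that $a(Y_1,T_1,Y_2)$ is integrable under every $\Prob_j$. Then the sum $A:=\sum_k a(Y_k,T_k,Y_{k+1})$ over all visits is integrable, and
\[
  \E[A]=\sum_{j=1}^d\frac{\lambda_j\,x_j^\ast}{\|\uu\|}\,\E_j\left[a(Y_1,T_1,Y_2)\right].
\]
\end{proposition}

\begin{proof}
Repeat the two applications of Eq.~\eqref{eq:balance} with $A$ in place of $L$, with $I=a(Y_1,T_1,Y_2)$, and with $\lambda_j\,\E_j[I]$ in place of $\theta_j$.
\end{proof}

Let $O_j$ be the total time spent in $j$ and $N_j$ the number of visits to $j$. The choices $a(y,t,i)=t\,\mathbf{1}_{\{y=j\}}$ and $a(y,t,i)=\mathbf{1}_{\{y=j\}}$ give $\E[O_j]=x_j^\ast/\|\uu\|$ and $\E[N_j]=\lambda_j\,x_j^\ast/\|\uu\|$. With $P_{ij}:=Q_{ij}/\lambda_j$ for $i\neq j$, Eq.~\eqref{eq:main} becomes
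\[
  \Ent(X)-\Ent(\bbeta)=\sum_{j=1}^d\E[O_j]\,\theta_j
  =\sum_{j=1}^d\E[N_j]\,\Bigl(1-\log\lambda_j-\sum_{i=1,\,i\neq j}^{d+1}P_{ij}\log P_{ij}\Bigr).
\]
These are the two representations in \citet[Proposition~1]{MS2023}.

\section{Application to a system with feedback}

Consider the system
\[
  \B=\begin{pmatrix}-1&1/2\\1&-1\end{pmatrix},\qquad
  \uu=\begin{pmatrix}1\\0\end{pmatrix}
\]
from \citet[Table~1]{MS2023}. Here $\xx^\ast=(2,2)^T$ and $\btheta=(1,\,1+\log2)^T$, and the first-step recursion reads
\[
  m_1=1+m_2,\qquad m_2=1+\log2+\tfrac12\,m_1 .
\]
It is formally satisfied by $m_1=m_2=\infty$, and the first application of Eq.~\eqref{eq:balance} is what excludes this. The finite solution has $\Ent(\PP)=m_1=4+2\log2\approx5.39$. This equals $(\xx^\ast)^T\btheta$ and agrees with the tabulated value.

\section{Discussion}

Our proof shares with that of \citet{MS2023} the product form~\eqref{eq:density} of the density. They go on to regroup this product by transitions and compartments. They then need the mean numbers of visits, obtained from the fundamental matrix, the mean numbers of transitions, and the mean occupation times. Almost sure absorption is used as a known consequence of invertibility. All of these are replaced here by Eq.~\eqref{eq:balance}, and the only integral we evaluate is the mean of an exponential variable.

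One could instead carry the discrete-time proof of \citet{KGT2013} over to continuous time. This would begin with the same first-step recursion. One would then show that the powers of the transient part of the jump matrix tend to zero, justify dropping the remainder of the iterated recursion, sum the series, and convert the fundamental matrix into $\B^{-1}$. Alternatively, one could solve the recursion directly after proving integrability from a bound on the mean number of jumps and an estimate for a sum of random length. Both routes need a separate fact about the long-run behavior of the chain. The proof above needs none: it looks at one jump, and it uses openness only through the existence of the matrix $\B^{-1}$.

The shortening costs no generality. Rates and individual inputs may vanish, the system need not be connected, and compartments that receive no material are allowed. As in the original theorem, the number of compartments is finite and the rates are constant in time.

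\section{Conclusions}

For an open linear autonomous system with finitely many compartments and nonzero input, the path entropy formula follows from the balance of a single jump together with the steady-state equation. The same balance shows that the particle leaves the system and that its path entropy is finite. Mean occupation times and numbers of visits help to interpret the formula, but they are not needed to prove it.

\end{document}
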